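# Eigenvalues of the Hessian at a Symmetric Reference: One Variance and Its Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani (2026) determines the multiplicities and scales of the Hessian eigenvalues of a three-layer ReLU network that classifies $k$ Gaussians with orthonormal centers. We give a short, self-contained proof. Up to a small error, the Hessian form is the variance of a function of just two things: the label, and the sign of the input coordinate it selects. This pair takes $2k$ values, which is why there are $2k-1$ outliers. The same comparison bounds all other eigenvalues by $7/k$ and gives the limits of the outliers in closed form. No isotypic block of the Hessian has to be estimated.

| scale | multiplicities | total |
|---|---|---|
| $0$ | $4k^2+4k$ | $4k^2+4k$ |
| $O(1/k)$ | $1$ (three times), $k-1$ (six times), $\frac{k(k-3)}2$ (four times), $\frac{(k-1)(k-2)}2$ (four times) | $4k^2-6k+1$ |
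| $\Theta(1)$ | $1$ (once), $k-1$ (twice) | $2k-1$ |

*Table 1. The spectrum for $k\ge4$, as stated in Figure 1 of Arjevani (2026). As there, listed eigenvalues may coincide, and their multiplicities then add.*

The Hessian of a trained classifier usually has many eigenvalues near zero and a few large ones. Arjevani (2026) explains this pattern by comparison with a symmetric reference whose spectrum can be described. The headline result of that work is Table 1, stated as the last theorem of its Section 4.6. This note proves that theorem from the definitions. The other architectures and learning problems of that work are not considered.

## 1 Introduction

### 1.1 Setting and phenomenology

Sagun et al. (2017) trained small ReLU networks on Gaussian mixtures and found that the number of outliers grows with the number of classes. The symmetric reference for this experiment is as follows.

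**Learning problem.** Let $k\ge4$. The label $Y$ is uniform on $[k]=\{1,\dots,k\}$, and $X\sim\mathcal N(e_i,I_k)$ given $Y=i$. With $\sigma$ the ReLU and $\psi(z)=\log\sum_i e^{z_i}$, the network and its cross-entropy loss are
$$
N(x;W)=W_3\,\sigma(W_2\,\sigma(W_1x)),\qquad
\mathcal L(W)=\mathbb E\big[\psi(N(X;W))-N_Y(X;W)\big].
$$
The reference weights are
$$
W_1^\star=I_k\otimes\begin{pmatrix}1\\-1\end{pmatrix},\qquad
W_2^\star=I_k\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
W_3^\star=I_k\otimes\begin{pmatrix}1&-1\end{pmatrix}.
$$
They give $N(x;W^\star)=x$. This is Bayes optimal, since
$$
p_i(x):=\mathbb P(Y=i\mid X=x)=e^{x_i}\Big/\sum_l e^{x_l}.
$$

The parameter space $\mathbb R^{8k^2}$ has its Euclidean inner product. Since $\sigma$ is not smooth, we take the Hessian to be the symmetric matrix $H$ in the expansion
$$
\mathcal L(W^\star+\theta)=\mathcal L(W^\star)+\tfrac12\langle\theta,H\theta\rangle+o(|\theta|^2).\tag{1}
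$$
We prove that this expansion exists and that $H$ is the Gauss–Newton matrix, which is the matrix analyzed by Arjevani.

### 1.2 Previous approaches

**Isotypic decomposition.** The only earlier argument for Table 1 known to us is that of Arjevani (2026, Sections 4.6 and 5.3), which builds on the method of Arjevani and Field (2020). It has three stages.

- Each of eight matrix blocks of the parameter space is split into seven explicit representations of $S_k$, and three quotient spaces are decomposed.
- Blockwise moment estimates bound the Hessian by $16+32/k$, and by $32/k$ on a subspace of codimension $8k$.
- A further calculation, left to the reader, treats the trivial and standard components, which contain $16$ and $24$ irreducible copies. The exact outlier count and all lower bounds depend on this stage.

We keep the $S_k$-action from that work, and its use of Bayes' rule and conditional independence for upper bounds. One two-sided comparison replaces the last two stages, and the first reduces to identifying the range of $H$.

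**Means of gradients.** The idea that outliers come from means, and the bulk from fluctuations, is well established. Papyan (2020) develops it for class means of gradients. Karakida et al. (2019), Wu et al. (2020), and Kühn and Rosenow (2026) relate large eigenvalues to the nonzero means of gradients or ReLU features. Our proof is an instance of this idea. What is particular to it is the variable on which the mean is conditioned.

### 1.3 Overview: the label and one sign

Put
$$
Z=(Y,\operatorname{sgn}X_Y)\in[k]\times\{\pm1\},\qquad \mathbb P\big(Z=(i,s)\big)=q_s/k,
$$
where $q_+=\mathbb P(\mathcal N(1,1)>0)\approx0.841$ and $q_-=1-q_+$.

The Hessian form is $\mathbb E\operatorname{Var}(F\mid X)$, where $F$ is the first-order change in the correct logit. Given $Z$, this change is a sum of independent terms, so it is close to a function $\varphi(Z)$. For large $k$ the input says little about $Z$, so conditioning on $X$ hardly reduces the variance of $\varphi(Z)$. The Hessian form is therefore close to $\operatorname{Var}\varphi(Z)$, which has rank $2k-1$.

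Section 2 prepares the tools and Section 3 proves the theorem. Two standard facts, Lemmas 1 and 3, are proved in Section 4.

## 2 Concepts and Methods

### 2.1 The Hessian as a conditional variance

Index the units of each hidden layer by $(i,s)\in[k]\times\{\pm1\}$. At $W^\star$, unit $(i,s)$ has preactivation $sx_i$ in both layers. Write the entries of a perturbation $\theta=(\delta W_1,\delta W_2,\delta W_3)$ as
$$
a_{ij}^{s}=(\delta W_1)_{(i,s),j},\qquad b_{ij}^{st}=(\delta W_2)_{(i,s),(j,t)},\qquad c_{ij}^{t}=(\delta W_3)_{i,(j,t)}.
$$
Collect the eight entries with subscript $ij$ in a vector $\theta_{ij}\in\mathbb R^8$, and define $u_{st}\in\mathbb R^8$ by
$$
\langle\theta_{ij},u_{st}\rangle=st\,a_{ij}^s+s\,b_{ij}^{st}+c_{ij}^t.\tag{2}
$$
Suppose no coordinate of $x$ vanishes, and write $s_j=\operatorname{sgn}x_j$. The active units are the $(j,s_j)$, with outputs $|x_j|$. By the chain rule, the derivative of the $i$th logit in direction $\theta$ is
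$$
f_i(x)=\sum_j\langle\theta_{ij},u_{s_is_j}\rangle\,|x_j|.\tag{3}
$$
Set $F_\theta=f_Y(X)$. For a square-integrable random variable $F$, let
$$
\|F\|_*^2=\mathbb E\operatorname{Var}(F\mid X)=\mathbb E\big(F-\mathbb E[F\mid X]\big)^2.
$$
Then $\|\cdot\|_*$ is a seminorm, and $\|F\|_*^2\le\operatorname{Var}F\le\mathbb EF^2$.

**Lemma 1.** *The expansion (1) holds, with $\langle\theta,H\theta\rangle=\|F_\theta\|_*^2$.*

### 2.2 Conditioning on the input

**Lemma 2.** *Let $\rho=\frac{k-1}{k+6}$. Every $\varphi:[k]\times\{\pm1\}\to\mathbb R$ satisfies*
$$
\rho\operatorname{Var}\varphi(Z)\le\|\varphi(Z)\|_*^2\le\operatorname{Var}\varphi(Z).
$$

*Proof.* Only the lower bound needs proof. Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$, and put $r_l=e^{x_l-1/2}$ and $R=\sum_l r_l$. Then $X$ has density $\gamma R/k$, and $p_i=r_i/R$. Writing the conditional variance as a sum over pairs of labels gives
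$$
\|\varphi(Z)\|_*^2
=\mathbb E\sum_{i<j}p_ip_j\big(\varphi(i,s_i)-\varphi(j,s_j)\big)^2
=\frac1k\sum_{i<j}\mathbb E^{ij}\,\frac{\big(\varphi(i,s_i)-\varphi(j,s_j)\big)^2}{R}.
$$
Here $\mathbb E^{ij}$ refers to the density $\gamma r_ir_j$, that is, to $\mathcal N(e_i+e_j,I_k)$.

Under this law, $s_i$ and $s_j$ are independent with distribution $q$. Condition on them. Each $r_l$ with $l\ne i,j$ has mean $1$. Each of $r_i,r_j$ has mean at most $e/q_+<4$ if its sign is positive, and is less than $1$ otherwise. So $R$ has conditional mean at most $k+6$, and Jensen's inequality gives
$$
\|\varphi(Z)\|_*^2\ge\frac1{k(k+6)}\sum_{i<j}\mathbb E(\varphi_i-\varphi_j)^2,
$$
where the $\varphi_i$ are independent and $\varphi_i=\varphi(i,s)$ with probability $q_s$. Subtracting a constant, assume $\sum_i\mathbb E\varphi_i=0$. The last sum then equals
$$
(k-1)\sum_i\mathbb E\varphi_i^2+\sum_i(\mathbb E\varphi_i)^2\ \ge\ k(k-1)\operatorname{Var}\varphi(Z).\qquad\square
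$$

### 2.3 Symmetry

Let $S_k$ act orthogonally on perturbations by relabeling both indices of $\theta_{ij}$. Relabeling classes and input coordinates together preserves the law of $(X,Y)$. By (3) and Lemma 1, $H$ therefore commutes with this action.

We need one classical decomposition. Recall that $\mathbb R^k=\mathfrak t\oplus\mathfrak s$, where the trivial representation $\mathfrak t$ consists of the constant vectors and the standard representation $\mathfrak s$ of the vectors with sum zero.

**Lemma 3.** *For $k\ge4$, the space $\mathcal O$ of $k\times k$ matrices with zero diagonal is isomorphic to $\mathfrak t\oplus2\mathfrak s\oplus\mathfrak p\oplus\mathfrak a$. The four representations are irreducible and pairwise nonisomorphic, with dimensions $1$, $k-1$, $\frac{k(k-3)}2$ and $\frac{(k-1)(k-2)}2$.*

## 3 Spectral Analysis

### 3.1 The kernel

**Proposition 4.** *As a representation, $(\ker H)^\perp\cong\mathcal O^4$. In particular, $\dim\ker H=4k^2+4k$.*

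*Proof.* The density of $X$ and all the $p_i$ are positive. By Lemma 1, $H\theta=0$ if and only if $f_1=\dots=f_k$ almost everywhere. Comparing coefficients of $|x_j|$ in (3) on each orthant, this says
$$
\langle\theta_{ij},u_{st}\rangle-\langle\theta_{jj},u_{tt}\rangle=0\qquad(i\ne j,\ \ s,t=\pm1).
$$
The left sides define an equivariant linear map to $\mathcal O^4$. It is onto, because each $b_{ij}^{st}$ with $i\neq j$ occurs in its own equation and in no other. Its kernel has dimension $8k^2-4k(k-1)$. $\square$

### 3.2 Comparison with a variance

Let $v_s$ be the mean of $|g|\,u_{s,\operatorname{sgn}g}$ for $g\sim\mathcal N(0,1)$, so that $v_s=(u_{s+}+u_{s-})/\sqrt{2\pi}$. From (2),
$$
|u_{st}|^2=3,\qquad \langle u_{st},v_s\rangle>0,\qquad
G:=\big(\langle v_s,v_t\rangle\big)_{s,t}=\frac1\pi\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{4}
$$
Define a function $\varphi_\theta$ and a symmetric matrix $K$ by
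$$
\varphi_\theta(i,s)=\sum_j\langle\theta_{ij},v_s\rangle,\qquad \langle\theta,K\theta\rangle=\operatorname{Var}\varphi_\theta(Z).
$$

**Proposition 5.** *For every unit vector $\theta$,*
$$
\sqrt{\rho\,\langle\theta,K\theta\rangle}-\sqrt{7/k}\ \le\ \sqrt{\langle\theta,H\theta\rangle}\ \le\ \sqrt{\langle\theta,K\theta\rangle}+\sqrt{7/k}.\tag{5}
$$
*The nonzero eigenvalues of $K$ are*
$$
\mu_\pm=\frac{1\pm\sqrt{1-3q_+q_-}}{\pi}\quad(\text{each of multiplicity }k-1),\qquad \mu_0=\frac{2q_+q_-}{\pi}\quad(\text{simple}).
$$

Numerically, $\mu_+\approx0.565$, $\mu_0\approx0.085$ and $\mu_-\approx0.072$.

*Proof.* On the event $Z=(i,s)$, formula (3) gives
$$
F_\theta-\varphi_\theta(Z)=\sum_j\langle\theta_{ij},\xi_j\rangle,\qquad \xi_j=|X_j|\,u_{s,\operatorname{sgn}X_j}-v_s .
$$
Given this event, the $\xi_j$ are independent, and all except $\xi_i$ have mean zero. Hence the cross terms in the second moment vanish. By (4), $|\xi_j|^2\le3X_j^2+2/\pi$, and $\mathbb E[X_j^2\mid Y]\le2$. Averaging over $Z$,
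$$
\mathbb E\big(F_\theta-\varphi_\theta(Z)\big)^2\le\frac1k\sum_{i,j}\Big(6+\frac2\pi\Big)|\theta_{ij}|^2\le\frac7k .
$$
Now (5) follows from Lemmas 1 and 2 and the triangle inequality for $\|\cdot\|_*$.

Let $M$ be the map $\theta\mapsto\varphi_\theta\in\mathbb R^k\otimes\mathbb R^2$. Put $\Pi=\frac1k\mathbf 1\mathbf 1^\top$ and $D=\operatorname{diag}(q_+,q_-)$. By the definitions,
$$
K=M^\top BM,\qquad B=\tfrac1k\big(I\otimes D-\Pi\otimes qq^\top\big),\qquad MM^\top=kI\otimes G .
$$
So $K$ has the same nonzero eigenvalues as
$$
BMM^\top=(I-\Pi)\otimes DG+\Pi\otimes(D-qq^\top)G .
$$
The $2\times2$ matrix $DG$ has trace $2/\pi$ and determinant $3q_+q_-/\pi^2$, which gives $\mu_\pm$. Since $D-qq^\top=q_+q_-\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, the matrix $(D-qq^\top)G$ is singular with trace $\mu_0$. $\square$

### 3.3 The spectrum

**Theorem 6.** *For $k\ge4$, the spectrum of $H$ is given by Table 1. More precisely:*

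1. *The kernel has dimension exactly $4k^2+4k$.*
2. *The seventeen eigenvalues of the middle row lie in $(0,7/k]$.*
3. *The three eigenvalues of the last row lie between two positive constants independent of $k$. The simple one is $\mu_0+O(k^{-1/2})$, and the two of multiplicity $k-1$ are $\mu_\pm+O(k^{-1/2})$.*

*Proof.* Part 1 is Proposition 4. The matrix $H$ is positive semidefinite and commutes with $S_k$. Split each of its positive eigenspaces into irreducible pieces. By Proposition 4 and Lemma 3 there are twenty pieces, each carrying one eigenvalue:
$$
4\mathfrak t\oplus8\mathfrak s\oplus4\mathfrak p\oplus4\mathfrak a .
$$

Let $V$ be the sum of the pieces with eigenvalue greater than $7/k$. By the upper bound in (5), $\varphi_\theta$ is nonconstant for every nonzero $\theta\in V$. Thus $\theta\mapsto\varphi_\theta$ embeds $V$ equivariantly in
$$
(\mathbb R^k\oplus\mathbb R^k)/\text{constants}\ \cong\ \mathfrak t\oplus2\mathfrak s .
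$$
We can therefore assign one trivial and two standard pieces to the last row so that they include all of $V$. The other seventeen pieces have the dimensions listed in the middle row. This proves part 2.

Apply the min–max principle to (5). Since $\rho=1-O(1/k)$, the $2k-1$ largest eigenvalues of $H$ are within $O(k^{-1/2})$ of those of $K$. For large $k$ they exceed $7/k$, so they are exactly the eigenvalues of the three chosen pieces. The limits $\mu_+,\mu_0,\mu_-$ are distinct and occur $k-1$, $1$ and $k-1$ times, so $\mu_0$ belongs to the trivial piece and $\mu_\pm$ to the standard ones. Finally, the three eigenvalues are positive for every $k\ge4$ and have positive limits, which gives the uniform bounds. $\square$

**Remark 7.** The theorem also covers the variants of the reference in Arjevani (2026). If the centers are the rows of an orthogonal matrix $U$ and the first layer is $W_1^\star U$, the isometries $x\mapsto Ux$ and $W_1\mapsto W_1U^\top$ reduce to the case above. Replacing the entries $-1$ of $W_2^\star$ by any negative numbers changes neither $N(\cdot\,;W^\star)$ nor (3), and so does not change $H$.

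## 4 Further Proofs

### 4.1 The second-order expansion

*Proof of Lemma 1.* Put $w=N(X;W^\star+\theta)-X$. Since $\nabla\psi=p$ is the conditional law of the label,
$$
\mathcal L(W^\star+\theta)-\mathcal L(W^\star)=\mathbb E\big[\psi(X+w)-\psi(X)-\langle\nabla\psi(X),w\rangle\big].
$$
Fix $X=x$ with no zero coordinate. No preactivation vanishes at $W^\star$, so $w=f(x)+o(|\theta|)$. As $\nabla^2\psi=\operatorname{diag}(p)-pp^\top$, the integrand is
$$
\tfrac12\operatorname{Var}(F_\theta\mid X=x)+o(|\theta|^2).
$$
For $|\theta|\le1$ we have $|w|,|f(x)|\le C_k|x||\theta|$, because $\sigma$ is Lipschitz and $\sigma(0)=0$. Also $0\preceq\nabla^2\psi\preceq I$. The remainder divided by $|\theta|^2$ is therefore at most $C_k^2|x|^2$ in absolute value, and dominated convergence applies. $\square$

### 4.2 Matrices with zero diagonal

*Proof of Lemma 3.* The symmetric matrices in $\mathcal O$ contain $\{(y_i+y_j)_{i\ne j}:y\in\mathbb R^k\}\cong\mathfrak t\oplus\mathfrak s$. The skew ones contain $\{(y_i-y_j)_{i\ne j}:y\in\mathbb R^k\}\cong\mathfrak s$. Let $\mathfrak p$ and $\mathfrak a$ be the respective orthogonal complements. They have the stated dimensions.

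The five projections and the two isomorphisms between the copies of $\mathfrak s$ are seven independent equivariant endomorphisms of $\mathcal O$. The dimension of the space of all such endomorphisms is the number of orbits of pairs $((i,j),(i',j'))$ with $i\ne j$ and $i'\ne j'$. Sorting by the number of shared indices gives $1+4+2=7$ orbits, so our seven maps span that space. A reducible summand, or an isomorphism between two of $\mathfrak t,\mathfrak s,\mathfrak p,\mathfrak a$, would give a map outside their span. $\square$

## 5 Concluding Remarks

Each feature of Table 1 comes from one step of the proof.

| Feature | Explanation |
|---|---|
| Kernel of dimension $4k^2+4k$ | Equality of the logit derivatives is $4k(k-1)$ independent equations. |
| Multiplicities | Those equations form four matrices with zero diagonal. |
| Bulk of size $O(1/k)$ | The fluctuation about $\varphi_\theta(Z)$ involves only one of the $k$ rows of $\theta$ at a time. |
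| $2k-1$ outliers | A variance on $2k$ points has rank $2k-1$. |

The multiplicities and the bound $7/k$ hold for every $k\ge4$. The separation of the outliers from the bulk is asymptotic, as in the original statement, and we have not optimized the constants.

## Selected background references

**Algebra.** We used complete reducibility of real representations of finite groups and the uniqueness of the multiplicities (Serre, 1977). Lemma 3 is a case of Young's rule (Fulton and Harris, 1991).

**Analysis.** We used the Courant–Fischer min–max principle, and the fact that $PQ$ and $QP$ have the same nonzero eigenvalues with multiplicity (Horn and Johnson, 2012).

**Probability and statistics.** Lemma 1 is the usual equality of the Hessian, Gauss–Newton and Fisher matrices for a well-specified model (Martens, 2020). Lemma 2 can be read as a spectral gap for the Gibbs sampler $Z\to X\to Z'$ (Liu, Wong and Kong, 1994), obtained by a comparison of Dirichlet forms in the manner of Diaconis and Saloff-Coste (1993).
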